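# Sharp Convergence Time of the Generalized Programming Circuit With a Random Cost Vector

Claude

*Autonomous unpublished manuscript*

***Abstract*—Forti, Nistri and Quincampoix proved that their generalized nonlinear programming circuit (G-NPC) solves linear programs exactly in finite time, and asked for less conservative estimates of that time. Their estimate involves a condition number that is unbounded even in the plane. We show that the time needs no condition number when the cost vector carries a Gaussian perturbation of standard deviation $s$ and the constraints are fixed. Suppose that the penalty parameter exceeds its exactness threshold. Consider $q$ variables, $p$ constraints, and a feasibility region of radius $R$ with nonempty interior. With probability at least $1-\delta$, all trajectories starting in that region reach the exact optimum of the perturbed program by the time $15Rq^{3/2}\ln(ep/q)/(s\delta)$. For $q\ge6$, $p\ge3q$ and $\delta\le1/256$, this is optimal up to a universal constant. For centered costs and every such region, the probability of needing more than time $t$ is asymptotic to $2w/(st)$, where $w$ is the Gaussian width of the region. No incrementally passive circuit with the same input capacitors improves this tail by more than a factor of two. The upper bounds rest on a dimension-free estimate of the convergence rate that holds for nonsmooth convex programs on bounded regions.**

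***Index Terms*—Convergence in finite time, Gaussian width, gradient inclusions, linear programming, neural networks, passive circuits, smoothed analysis.**

## Notation

| | |
|---|---|
| $\langle x,y\rangle$, $\lVert x\rVert$ | Euclidean scalar product and norm. |
| $\mathrm{co}(E)$ | Convex hull of $E$. |
| $\partial W$, $N_{\mathcal S}$ | Subdifferential of a convex function, normal cone of a convex set. |
| $g$ | Standard Gaussian vector in $\mathbb R^q$. |
| $\mathbb P$, $\mathbb E$, $1_E$ | Probability, expectation, indicator of an event. |
| $\ln^+u$ | $\max\{0,\ln u\}$. |

## I. Introduction

Analog optimization circuits, such as that of Kennedy and Chua [2], are meant to deliver an optimum in real time. Forti, Nistri and Quincampoix [1] gave this aim a rigorous basis. Their circuit G-NPC uses ideal diodes, and its sliding modes bring it to the exact solution of a linear programming (LP) problem in finite time. A related network was analyzed in [3].

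How long that time is remained open. The estimate in [1, Th. 5] divides the initial excess energy by the square of the smallest speed at a nonoptimal point. That speed has no lower bound in terms of the size of the problem. The conclusion of [1] asks for better estimates, based on the geometry of the energy.

Later work on finite-time convergence uses Łojasiewicz inequalities [4] or rescaled gradient flows [5]. The resulting bounds again contain growth constants of the individual problem. Probabilistic analyses exist for a different, interior-point flow [6] and for a primal–dual algorithm [7], but they take the constraint matrix to be random. In a circuit, however, the constraints are wired in and may be highly structured. The quantity that varies is the vector of bias currents, that is, the cost.

We therefore keep the constraints fixed and perturb only the cost, in the spirit of smoothed analysis [8]. Throughout, the problem is convex, its feasibility region is bounded and has a strictly feasible point, and the penalty is exact. The results are as follows.

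- For a problem with a unique sharp minimizer, one geometric quantity $\tau$ determines the worst convergence time up to a logarithm (Theorem 1).
- Under a Gaussian bias, $\tau$ is controlled by the Gaussian width of the feasibility region alone (Theorem 2).
- For piecewise affine problems this gives a bound on the exact convergence time, and its asymptotic tail (Theorems 3 and 4).
- For LP problems the bound is of order $Rq^{3/2}\ln(ep/q)/(s\delta)$. It is attained when $q\ge6$, $p\ge3q$ and $\delta\le1/256$ (Theorem 5).
- For LP problems with centered cost, every incrementally passive circuit with unit input capacitors needs a time proportional to the Gaussian width (Theorem 6).

Several ingredients come from earlier work. The use of sharp minima and of differential inequalities for the distance to the optimum is standard [9]–[11], and Theorem 1 is an elementary argument of this kind. It is known that almost every linear function grows quadratically away from its minimizer on a compact convex set [12]. Theorem 2 is a quantitative form of this fact. Its proof uses the sliding paraboloids behind the Aleksandrov–Bakelman–Pucci estimate and Jensen's lemma [13], [14]. The closest work known to us on fixed polytopes with Gaussian costs is [15]. It compares the Gaussian measures of normal cones and of their translates to study exact regularization, which is a static question. Finally, the polytope in Theorem 5 adapts the recursive approximations of the disc in [16] and of the parabola in [17].

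### A. Preliminaries

*1) Gradient Inclusions:* Let $W:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\partial W(x_0)\neq\emptyset$. The inclusion $\dot x\in-\partial W(x)$ has a unique solution on $[0,+\infty)$ starting from $x_0$ [18, Ch. III]. For almost all $t$ and all $z$,
$$\frac{d}{dt}W(x)=-\|\dot x\|^2,\qquad \langle\dot x,x-z\rangle\le W(z)-W(x).\tag{1}$$

*2) Gaussian Width:* For a compact convex set $\mathcal S\ni0$, put
$$R=\max_{x\in\mathcal S}\|x\|,\qquad D=\operatorname{diam}\mathcal S,\qquad w=\mathbb E\max_{x\in\mathcal S}\langle g,x\rangle .$$
Since $\mathbb E\max\{\langle g,x\rangle,\langle g,y\rangle\}=\|x-y\|/\sqrt{2\pi}$ and $\mathbb E\|g\|\le\sqrt q$, we have
$$R\le D\le\sqrt{2\pi}\,w,\qquad w\le R\sqrt q.\tag{2}$$
We also use the Gaussian Poincaré inequality: an $L$-Lipschitz function of $g$ has variance at most $L^2$ [19, Ch. 3].

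*3) Area Formula:* Let $G\subset\mathbb R^q$ be closed, let $\Phi:G\to\mathbb R^q$ be 1-Lipschitz, and let $\gamma\ge0$ be integrable. Then
$$\int_G\gamma(a)\,da\ \ge\ \int_{\mathbb R^q}\ \sum_{a\in\Phi^{-1}(b)}\gamma(a)\,db.\tag{3}$$
This is the area formula applied to a 1-Lipschitz extension of $\Phi$, whose Jacobian is at most one in absolute value [20, 2.10.43 and 3.2.5].

## II. The Circuit and Its Convergence Time

Consider the problem
$$\text{minimize }\ \phi_a(x)=\phi(x)+\langle a,x\rangle\quad\text{over }\ \mathcal S=\{x\in\mathbb R^q:f_j(x)\ge0,\ j=1,\dots,p\}.\tag{4}$$
We call $a$ the *bias*. An LP problem has $\phi=0$ and affine $f_j$.

*Assumption 1:* The functions $\phi$ and $-f_j$ are convex on $\mathbb R^q$, the set $\mathcal S$ is bounded, and $f_m=\min_jf_j(0)>0$. ■

This is the convex setting of [1, Sec. III-C]. It is in force throughout.

### A. G-NPC

With unit capacitors and penalty parameter $\sigma>0$, G-NPC obeys
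$$\dot x\in-\partial W(x),\qquad W=\phi_a+\sigma\mathcal B,\qquad \mathcal B=\sum_j\max\{0,-f_j\}.\tag{5}$$

*Property 1:* Let $L$ be a Lipschitz constant of $\phi_a$ on $U=\{x:\operatorname{dist}(x,\mathcal S)<r\}$, where $0<r\le+\infty$. Suppose that
$$\eta=\sigma f_m/R-L>0.\tag{6}$$
Then the solution of (5) starting from $x_0\in U$ enters $\mathcal S$ by the time $\operatorname{dist}(x_0,\mathcal S)/\eta$. From then on it stays in $\mathcal S$ and solves
$$\dot x\in-\partial\phi_a(x)-N_{\mathcal S}(x).\tag{7}$$

*Proof:* Let $\lambda=f_m/(f_m+\mathcal B(x))$. By concavity, $f_j(\lambda x)\ge-\lambda\mathcal B(x)+(1-\lambda)f_m=0$, so $\lambda x\in\mathcal S$. Hence
$$\operatorname{dist}(x,\mathcal S)\le(1/\lambda-1)\|\lambda x\|\le R\,\mathcal B(x)/f_m .$$
Apply (1) with $z$ the point of $\mathcal S$ nearest to $x(t)$. As long as $x(t)\in U$,
$$\tfrac12\tfrac{d}{dt}\operatorname{dist}^2(x,\mathcal S)=\langle\dot x,x-z\rangle\le-\eta\operatorname{dist}(x,\mathcal S).$$
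This gives the entrance time and the invariance of $\mathcal S$. Finally, $\partial\mathcal B(x)\subset N_{\mathcal S}(x)$ on $\mathcal S$, because $\mathcal B$ vanishes there. ■

For LP problems we may take $L=\|a\|$ and $U=\mathbb R^q$. Then (6) is exactly the condition $\sigma>\Gamma_{\rm LP}$ of [1, Th. 5].

Under (6), the motion in $\mathcal S$ does not depend on $\sigma$, so from now on *trajectory* means a solution of (7). Let $\mathcal T_c(x_0)$ be the first time at which the trajectory from $x_0$ is optimal. Our subject is
$$T(a)=\sup_{x_0\in\mathcal S}\mathcal T_c(x_0)\in[0,+\infty].$$
If (4) has a unique minimizer $x^\star=x^\star(a)$, write $\Delta(x)=\phi_a(x)-\phi_a(x^\star)$ and define
$$\tau(a)=\sup_{x\in\mathcal S\setminus\{x^\star\}}\frac{\|x-x^\star\|^2}{\Delta(x)},\qquad \mu(a)=\inf_{x\in\mathcal S\setminus\{x^\star\}}\frac{\Delta(x)}{\|x-x^\star\|}.\tag{8}$$
Otherwise set $\tau=+\infty$ and $\mu=0$. The minimizer is called *sharp* when $\mu>0$.

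### B. Random Bias and Piecewise Affine Problems

*Assumption 2:* The bias is $a=\bar a+sg$, where $\bar a\in\mathbb R^q$ and $s>0$ are arbitrary. ■

The bias is drawn once and is constant in time. The circuit solves (4) for the value drawn. If $\sigma$ is chosen before $a$ is known, the probability that (6) fails must be added to the failure probabilities below. For LP problems and $u>0$, Gaussian concentration [19, Ch. 5] bounds it by $e^{-u^2/2}$ when $\sigma f_m/R>\|\bar a\|+s(\sqrt q+u)$.

Some results need the following hypothesis.

*Assumption 3:* The $f_j$ are affine, and $\phi$ is a maximum of finitely many affine functions. ■

In this case let $\mathcal V$ be the set of points $v$ such that $(v,\phi(v))$ is a vertex of the epigraph of $\phi$ over $\mathcal S$, and let $N=|\mathcal V|$. For an LP problem, $\mathcal V$ is the vertex set of $\mathcal S$. Every $x\in\mathcal S$ has a convex representation
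$$x=\sum_{v\in\mathcal V}\lambda_vv\quad\text{with}\quad\phi(x)=\sum_{v\in\mathcal V}\lambda_v\phi(v).\tag{9}$$
For distinct $v,v'\in\mathcal V$, let $H_{vv'}$ be the hyperplane $\{a:\phi_a(v)=\phi_a(v')\}$.

*Property 2:* Suppose that Assumption 3 holds and that $a$ lies on no $H_{vv'}$. Then the minimizer is unique and belongs to $\mathcal V$, and both extrema in (8) are attained in $\mathcal V$. Moreover,
$$\Delta(v)/\|v-x^\star\|=\operatorname{dist}(a,H_{vx^\star})\qquad\text{for }v\in\mathcal V\setminus\{x^\star\}.$$

*Proof:* By (9), the best point of $\mathcal V$ is the unique minimizer, and $\Delta(x)=\sum\lambda_v\Delta(v)$. The claim on the extrema follows from the convexity of $\|x-x^\star\|$ and $\|x-x^\star\|^2$. The last formula is the distance from a point to a hyperplane. ■

## III. Main Results

### A. A Two-Sided Estimate

*Theorem 1:* Suppose that (4) has a unique minimizer.

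a) We have $T\ge\tau$.

b) If $\tau\le t_0<+\infty$, every trajectory satisfies $\|x(t)-x^\star\|\le De^{-t/t_0}$.

c) If in addition $\mu\ge m>0$, then
$$T\le t_0\Big(1+\ln^+\frac{D}{t_0m}\Big).\tag{10}$$

In particular, $\tau\le T\le\tau\,(1+\ln(D/(\tau\mu)))$ whenever $\mu>0$. ■

*Proof:* If $\mathcal T_c=\mathcal T_c(x_0)$ is finite, then (1) and the Cauchy–Schwarz inequality give
$$\|x_0-x^\star\|^2\le\mathcal T_c\int_0^{\mathcal T_c}\|\dot x\|^2dt=\mathcal T_c\,\Delta(x_0).$$
This proves a). Let $\rho=\|x-x^\star\|$. By (1), almost everywhere while $\rho>0$,
$$\dot\rho\le-\Delta(x)/\rho.\tag{11}$$
Thus $\dot\rho\le-\rho/t_0$, which proves b). In particular, $\rho\le t_0m$ after the time $t_0\ln^+(D/(t_0m))$. In case c) we also have $\dot\rho\le-m$, so $\rho$ vanishes within a further time $t_0$. For the last statement, note that $\tau\le D/\mu$ by (8). ■

*Example 1:* In [1, Example 5], $a=(-1,-1)'$ and $\mathcal S$ has vertices $(5,5)'$, $(7,0)'$, $(-5,5)'$, $(-5,-5)'$. Property 2 gives $\tau=10$ and $\mu=3/\sqrt{29}$, while $D=10\sqrt2$. Hence $10\le T\le19.4$. The estimate of [1], maximized over $\mathcal S$, is about $64$. ■

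### B. Convex Programming Problems

In (10) the sharpness appears only inside a logarithm, so the decisive quantity is $\tau$. The next theorem bounds it without using any information on the objective function or the individual constraints.

*Theorem 2:* Under Assumption 2, for every $t>0$,
$$\mathbb P(\tau\le t)\ \ge\ \exp\Big(-\frac{2w}{st}-\frac{2R^2}{s^2t^2}\Big)\ \ge\ 1-\frac{4w}{st}.\tag{12}$$
Consequently, for $0<\delta<1$, with probability at least $1-\delta$ all trajectories satisfy
$$\|x(t)-x^\star\|\le D\exp\Big(-\frac{s\delta\,t}{4w}\Big),\qquad t\ge0.\quad■$$

*Proof:* Let $G=\{a:\tau(a)\le t\}$. Thus $a\in G$ if and only if some $v\in\mathcal S$, necessarily $x^\star(a)$, satisfies
$$\phi_a(x)-\phi_a(v)\ge\|x-v\|^2/t\qquad\text{for all }x\in\mathcal S.\tag{13}$$
The set $G$ is closed because $\mathcal S$ is compact. Define
$$\Phi:G\to\mathbb R^q,\qquad\Phi(a)=a+\tfrac2t\,x^\star(a).$$

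*The map $\Phi$ is onto.* If $b=a+2v/t$, then
$$\phi_b(x)-\|x\|^2/t=\phi_a(x)-\|x-v\|^2/t+\|v\|^2/t.\tag{14}$$
Hence (13) holds if and only if $v$ minimizes $\phi_b(x)-\|x\|^2/t$ over $\mathcal S$. Given $b$, choose such a minimizer $v$. Then $a=b-2v/t$ belongs to $G$, and $\Phi(a)=b$.

*The map $\Phi$ is 1-Lipschitz.* Let $a,\tilde a\in G$ have minimizers $v,\tilde v$. Adding (13) for $a$ at $x=\tilde v$ and for $\tilde a$ at $x=v$ gives
$$\langle a-\tilde a,v-\tilde v\rangle\le-\tfrac2t\|v-\tilde v\|^2 .$$
Therefore
$$\|\Phi(a)-\Phi(\tilde a)\|^2\le\|a-\tilde a\|^2-\tfrac4{t^2}\|v-\tilde v\|^2 .$$

Now let $\gamma$ be the density of the bias, and let $\varepsilon=2/(st)$. For $b=\bar a+sg$,
$$\gamma(b-2v/t)=\gamma(b)\exp\big(\varepsilon\langle g,v\rangle-\varepsilon^2\|v\|^2/2\big).\tag{15}$$
Every $b$ has a preimage $b-2v/t$ with $v\in\mathcal S$. So (3), (15) and Jensen's inequality yield
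$$\mathbb P(a\in G)\ge\mathbb E\exp\Big(\varepsilon\min_{v\in\mathcal S}\langle g,v\rangle-\frac{\varepsilon^2R^2}2\Big)\ge\exp\Big(-\varepsilon w-\frac{\varepsilon^2R^2}2\Big).$$
This is the first inequality in (12).

Put $u=\varepsilon w$. By (2), the last expression is at least $e^{-u-\pi u^2}$. This is at least $1-2u$, because for $u<1/2$ we have $\ln(1-2u)\le-2u-2u^2\le-u-\pi u^2$. The final claim follows from Theorem 1b). ■

*Remarks:*

1) For convex quadratic programs, the rate in Theorem 2 does not depend on the Hessian, which may be singular. Compare [1, Th. 4], which gives convergence without a rate.

2) The method is not restricted to Gaussian laws. Let $a$ be uniform on $\bar a+[-s,s]^q$, and let $d_i$ be the width of $\mathcal S$ along the $i$th axis. If $st>\max_id_i$, the points $b$ for which $b-(2/t)\mathcal S$ lies in this cube form a box with sides $2s-2d_i/t$. Hence (3) gives $\mathbb P(\tau>t)\le\sum_id_i/(st)$.

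### C. Convergence in Finite Time

By Theorem 2, the minimizer is almost surely unique. For $v\in\mathcal S$, let $P_v=\mathbb P(x^\star=v)$.

*Theorem 3:* Suppose that Assumption 2 holds, and let $0<\delta<1$.

a) Under Assumption 3, with probability at least $1-\delta$,
$$T\le\frac{5w}{s\delta}\,(1+2\ln N).\tag{16}$$

b) Without Assumption 3, with probability at least $1-\delta$,
$$T\le\frac{5w}{s\delta}\Big(1+\ln\frac{2q^{3/2}}{P_{x^\star}}\Big),$$
where the right-hand side is $+\infty$ if $P_{x^\star}=0$. ■

*Proof:* Let $t_0=5w/(s\delta)$. By Theorem 2, $\mathbb P(\tau>t_0)\le4\delta/5$. The component of $a$ along any unit vector has density at most $1/(s\sqrt{2\pi})$.

a) By Property 2, almost surely $\mu<m$ implies that $a$ is within distance $m$ of one of at most $N^2/2$ hyperplanes. Hence
$$\mathbb P(\mu<m)\le N^2m/(s\sqrt{2\pi}).$$
For $m=\sqrt{2\pi}\,s\delta/(5N^2)$ the right-hand side is $\delta/5$, and (2) gives $D/(t_0m)\le N^2$. Now apply (10).

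b) The set $C_v$ of biases for which $v$ is optimal is closed and convex. Let $e_i$ be the coordinate vectors. If the $2q$ points $a\pm\sqrt q\,m\,e_i$ lie in $C_v$, then so does the closed ball of radius $m$ about $a$. Testing optimality of $v$ for the bias $a-m(x-v)/\|x-v\|$ then shows that $\mu(a)\ge m$.

Fix $i$ and a sign. On each line parallel to $e_i$, the points $a\in C_v$ with $a\pm\sqrt q\,m\,e_i\notin C_v$ form an interval of length at most $\sqrt q\,m$. Therefore
$$\mathbb P(x^\star=v,\ \mu<m)\le2q^{3/2}m/(s\sqrt{2\pi}).$$
For each of the countably many $v$ with $P_v>0$, take $m_v=\sqrt{2\pi}\,s\delta P_v/(10q^{3/2})$. The resulting probabilities sum to at most $\delta/5$. Also $D/(t_0m_v)\le2q^{3/2}/P_v$, and (10) completes the proof. ■

Part b) says that the circuit spends a time of order at most $w/(s\delta)$ per bit of information in its answer, apart from $O(\ln q)$ extra bits.

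*Example 2:* Consider an LP problem on a regular $p$-gon of radius $R$. For almost every $a$, there is an edge along which the speed is positive and at most $\pi\|a\|/p$. The estimate of [1, Th. 5], maximized over $\mathcal S$, is then at least $Rp^2/(\pi^2\|a\|)$. The bound (16) grows only like $\ln p$. ■

Far in the tail, the logarithm disappears and the constant can be computed.

*Theorem 4:* Under Assumptions 2 and 3,
$$\lim_{t\to+\infty}t\,\mathbb P(T>t)=\frac{2\kappa}{s},\qquad\text{where }\ \kappa=-\mathbb E\langle g,x^\star(a)\rangle\le w.\tag{17}$$
For an LP problem with $\bar a=0$, we have $\kappa=w$. ■

*Proof:* The statements about $\kappa$ follow from its definition. We first prove (17) with $\tau$ in place of $T$.

The set $\{\tau\le t\}$ is the disjoint union, over $v\in\mathcal V$, of the sets $G_v$ of biases satisfying (13). By (14), $G_v+2v/t$ is the set of $b$ for which $v$ minimizes $\phi_b(x)-\|x\|^2/t$ over $\mathcal S$. By (9), this minimum is always attained in $\mathcal V$. So these translates cover $\mathbb R^q$, and they overlap only within hyperplanes.

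Let $v_t\in\mathcal V$ be the almost surely unique such minimizer for $b=\bar a+sg$. With $\varepsilon=2/(st)$, (15) gives the identity
$$\mathbb P(\tau\le t)=\mathbb E\exp\big(\varepsilon\langle g,v_t\rangle-\varepsilon^2\|v_t\|^2/2\big).$$
Almost surely, $v_t=x^\star(\bar a+sg)$ for all large $t$. For $\varepsilon\le1$, the integrand differs from $1$ by at most $\varepsilon(R\|g\|+R^2)e^{R\|g\|}$. Dominated convergence gives $\mathbb P(\tau>t)/\varepsilon\to\kappa$, that is,
$$t\,\mathbb P(\tau>t)\to2\kappa/s.\tag{18}$$

Since $T\ge\tau$ almost surely, it remains to bound $T$ from above. Consider the ratios $\Delta(v)/\|v-x^\star\|$ for $v\in\mathcal V\setminus\{x^\star\}$. Let $v_1$ attain the smallest, which is $\mu$, and let $\mu_2$ be the second smallest ($+\infty$ if $N=2$). Put $\ell=\|v_1-x^\star\|$, so that $\ell/\mu\le\tau$. By (9), every $x\in\mathcal S$ satisfies
$$\rho=\|x-x^\star\|\le\ell+\Delta(x)/\mu_2 .$$
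Fix $\alpha>0$. By (11), $\dot\rho\le-\alpha\mu_2/(1+\alpha)$ while $\rho\ge(1+\alpha)\ell$, and $\dot\rho\le-\mu$ while $\rho>0$. Hence
$$T\le(1+\alpha)\Big(\tau+\frac{D}{\alpha\mu_2}\Big).$$

For fixed $v$, the hyperplanes $H_{vv'}$ are distinct, since no three vertices of the epigraph are collinear. So $\mu_2<m$ forces $a$ to be within distance $m$ of two distinct hyperplanes from a fixed finite family. This has probability $O(m^2)$ as $m\to0$. Taking $m=t^{-2/3}$, we get
$$\mathbb P(T>t)\le\mathbb P\Big(\tau>\frac t{1+\alpha}-\frac{Dt^{2/3}}\alpha\Big)+O(t^{-4/3}).$$
By (18), $\limsup t\,\mathbb P(T>t)\le2(1+\alpha)\kappa/s$. Let $\alpha\to0$. ■

## IV. Linear Programming Problems

### A. The Worst Feasibility Region

The next theorem is the main result on LP problems.

*Theorem 5:* Suppose that Assumption 2 holds.

a) For every LP problem satisfying Assumption 1 and every $0<\delta<1$, with probability at least $1-\delta$,
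$$T\le15\,\frac{R\,q^{3/2}\ln(ep/q)}{s\,\delta}.$$

b) There is a universal constant $c_0>0$ with the following property. Let $q\ge6$, $p\ge3q$, $0<\delta\le1/256$, $R>0$ and $\bar a=0$. Then some LP problem satisfying Assumption 1, with at most $p$ constraints and $\mathcal S\subset\{x\in\mathbb R^q:\|x\|\le R\}$, has
$$T>c_0\,\frac{R\,q^{3/2}\ln(ep/q)}{s\,\delta}$$
with probability greater than $\delta$. ■

*Proof:* We have $N\le\binom pq\le(ep/q)^q$, hence $1+2\ln N\le3q\ln(ep/q)$. Part a) follows from (16) and (2). Part b) is proved in Appendix I. ■

*Remarks:*

1) Part a) allows degenerate vertices and arbitrarily small angles between constraints. The threshold (6) for $\sigma$ still depends on $R/f_m$, but the time does not.

2) The argument also applies to the iteration $x_{k+1}=\operatorname{proj}_{\mathcal S}(x_k-t_0a)$, with $x_0\in\mathcal S$ and $t_0=5w/(s\delta)$. The projection inequality gives $\langle x_k-x_{k+1},x_{k+1}-x^\star\rangle\ge t_0\Delta(x_{k+1})$. Put $\rho_k=\|x_k-x^\star\|$. On the event used for (16), we get $\rho_k-\rho_{k+1}\ge\max\{\rho_{k+1},D/N^2\}$ whenever $\rho_{k+1}>0$. So $\lceil2\log_2N\rceil+1$ projections reach the exact optimum with probability at least $1-\delta$. Nothing is claimed about the digital cost of a projection.

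### B. Comparison With Other Passive Circuits

*Definition 1:* A *passive solver* consists of $q$ unit capacitors, with voltages $y$ obeying $\dot y=-a-i$. The currents $i$ are drawn by an arbitrary network, subject to two conditions. First, $y(0)$ does not depend on $a$. Second, the responses to any two biases $a,\tilde a$ satisfy
$$\int_0^t\langle y-\tilde y,\,i-\tilde\imath\rangle\ge0\qquad\text{for all }t\ge0.\quad■$$

By Tellegen's theorem, this covers networks of ideal diodes, monotone resistors, positive linear inductors and capacitors, ideal transformers and gyrators, provided that their sources and initial state do not depend on $a$. It covers (5) and (7) with a fixed initial state. The network may have any size, and may be designed with full knowledge of the constraints and of the law of $a$.

*Theorem 6:* Suppose that Assumptions 2 and 3 hold. For a passive solver, let $\delta_t=\mathbb P(y(t)\ne x^\star(a))$.

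a) We have $\liminf_{t\to+\infty}t\,\delta_t\ge\kappa/s$.

b) For an LP problem with $\bar a=0$, if $\delta_t\le\delta$ for some $0<\delta\le1/100$, then $t\ge w/(2s\delta)$. ■

*Proof:* Definition 1 gives
$$\tfrac12\|y(t)-\tilde y(t)\|^2\le\|a-\tilde a\|\int_0^t\|y-\tilde y\| .$$
Integrating this inequality yields
$$\|y(t)-\tilde y(t)\|\le t\,\|a-\tilde a\|.\tag{19}$$
For $v\in\mathcal V$, let $E_v$ be the set of biases with $y(t)=x^\star(a)=v$, and let $E=\bigcup_vE_v$.

For $0<\varepsilon<1/(st)$, the sets $E_v+s\varepsilon v$ are pairwise disjoint. Indeed, $a+s\varepsilon v=\tilde a+s\varepsilon\tilde v$ with $v\neq\tilde v$ would give $t\|a-\tilde a\|<\|v-\tilde v\|$, contrary to (19). So their probabilities sum to at most one. With $Z=-\langle g,x^\star\rangle$, this reads
$$1\ge\mathbb E\big[1_E\exp(\varepsilon Z-\varepsilon^2\|x^\star\|^2/2)\big]\ge1-\delta_t+\varepsilon\,\mathbb E[1_EZ]-\varepsilon^2R^2/2 .$$
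Since $\mathbb EZ=\kappa$, the Cauchy–Schwarz inequality gives
$$\delta_t\ge\varepsilon\Big(\kappa-\sqrt{\delta_t\,\mathbb EZ^2}\Big)-\varepsilon^2R^2/2.\tag{20}$$

a) Let $\varepsilon\uparrow1/(st)$ in (20). Along any sequence $t\to+\infty$ on which $t\delta_t$ is bounded, we have $\delta_t\to0$, and therefore $t\delta_t\ge\kappa/s-o(1)$.

b) Here $Z=\max_{x\in\mathcal S}\langle-g,x\rangle$ has mean $w$ and is $R$-Lipschitz in $g$. By (2), $\mathbb EZ^2\le w^2+R^2\le(2.7w)^2$. If $t<w/(2s\delta)$, we may take $\varepsilon=2\delta/w$ in (20). This gives
$$\delta\ge2\delta(1-0.27)-4\pi\delta^2>\delta,$$
a contradiction. ■

*Remarks:*

1) Fix an LP problem with centered cost and a failure probability $\delta\le1/100$. By Theorems 3 and 6, no passive solver is faster than G-NPC by more than a factor $10(1+2\ln N)$. By Theorem 4, none improves its asymptotic tail by more than a factor of two.

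2) Circuits that amplify or normalize the gradient, such as those modeled in [5], need not satisfy Definition 1. Theorem 6 makes no claim about them.

## V. Conclusion

For LP problems with a Gaussian cost, the question raised in [1] has a sharp answer. Once the penalty is exact, the convergence time of G-NPC is bounded in terms of the Gaussian width of the feasibility region and the logarithm of its number of vertices. The resulting bound is polynomial in the number of variables and logarithmic in the number of constraints. It contains no condition number, and in the range of Theorem 5b) it cannot be improved by more than a constant factor.

For general convex programs, the same width controls the exponential rate of convergence. The nonconvex problems treated in [1] are not covered, because inequality (11) uses convexity.

## Appendix I

The proof of Theorem 5b) combines two effects. Among the $d$ coordinate directions of a cube, one is nearly orthogonal to the cost. We bend all edges of the cube into polygonal parabolas with exponentially many sides, using a single auxiliary system of constraints that all edges share.

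Let $n\ge3$ be an integer, and let
$$\Pi=\mathrm{co}\{(j,\ j\bmod2,\ j^2):j=0,\dots,n\}\subset\mathbb R^3 .$$
The first four points are affinely independent. Thus $\Pi$ is three-dimensional, and by Euler's formula it has at most $2n-2$ facets. On $[0,1]$ define $\psi_0(\xi)=\xi$ and
$$\psi_l(\xi)=n^{-2}\min\{z-\zeta+\psi_{l-1}(\zeta):(n\xi,\zeta,z)\in\Pi\}.$$

*Lemma 1:* Each $\psi_l$ is convex and piecewise affine. Wherever it is differentiable,
$$0\le\psi_l'(\xi)\le2,\qquad|\psi_l'(\xi)-2\xi|\le2n^{-l}.\tag{21}$$

*Proof:* The first claim holds because $\psi_l$ is the value function of a linear program. We show by induction that $\psi_l(\xi)\ge\xi^2$, with equality at the multiples of $n^{-l}$. This is clear for $l=0$.

A point $(n\xi,\zeta,z)\in\Pi$ equals $(\mathbb EJ,\mathbb E\bar J,\mathbb EJ^2)$ for a random integer $J\in\{0,\dots,n\}$, where $\bar J=J\bmod2$. The map $j\mapsto j\bmod2$ is 1-Lipschitz on the integers, so
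$$z-(n\xi)^2=\operatorname{Var}J\ge\operatorname{Var}\bar J=\zeta-\zeta^2 .$$
Together with $\psi_{l-1}(\zeta)\ge\zeta^2$, this gives $\psi_l(\xi)\ge\xi^2$.

If $\xi$ is a multiple of $n^{-l}$, choose $J$ with mean $n\xi$ supported on two consecutive integers. The two variances are then equal, and $\zeta$ is a multiple of $n^{-(l-1)}$. So equality holds.

Let $\xi_-<\xi_+$ be consecutive multiples of $n^{-l}$. The convex function $\psi_l$ lies above $\xi^2$ and touches it at both points. Hence $2\xi_-\le\psi_l'\le2\xi_+$ between them, which proves (21). ■

### Proof of Theorem 5b)

Multiplying the cost by $s$ divides all times by $s$, so assume $s=1$. Put
$$d=\lfloor(q-2)/4\rfloor\ge1,\qquad n=\lfloor p/q\rfloor\ge3,\qquad K=n^d,\qquad\beta=32\delta/d,\qquad\psi=\psi_d .$$
Note that $d\beta\le1/8$.

*Step 1: The polytope.* Use the $4d+2$ variables $x,u,z\in\mathbb R^d$ and $y,\xi_0,\dots,\xi_d\in\mathbb R$. Let
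$$\Lambda=\sum_{l=1}^dn^{-2l}(z_l-\xi_l)+n^{-2d}\xi_d .$$
For $i,l=1,\dots,d$, impose
$$|x_i|\le u_i\le1,\qquad\xi_0\ge\sum_iu_i-d+1,\qquad(n\xi_{l-1},\xi_l,z_l)\in\Pi,\qquad\beta\Lambda\le y\le1 .$$
Restrict each of the at most three remaining coordinates of $\mathbb R^q$ to $[0,1]$. This defines a polytope $Q\subset\mathbb R^q$. Its number of constraints is at most
$$2dn+d+9\le(4d+2)n\le p .$$

The interior of $Q$ is nonempty. Take $x=0$, $u_i=1/4$ and $\xi_l=1/2$. The point $(n/2,1/2)$ is interior to the projection of $\Pi$ on its first two coordinates, so $z_l$ can be chosen with $(n/2,1/2,z_l)$ interior to $\Pi$. Finally, $\Lambda\le\sum_{l\ge1}n^{2-2l}\le9/8$, which leaves room for $y$.

For given $\xi_0$, the least value of $\Lambda$ is $\psi(\xi_0)$, and $\psi$ is nondecreasing. Hence the projection of $Q$ on the coordinates $(x,y)$ is
$$P=\Big\{(x,y):x\in[-1,1]^d,\ \ \beta\,\psi\Big(\max\Big\{0,\sum_i|x_i|-d+1\Big\}\Big)\le y\le1\Big\}.$$

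*Step 2: An event of probability greater than $\delta$.* Let $a_1,\dots,a_d$ be the costs of $x_1,\dots,x_d$, and let $a_0$ be the cost of $y$. Let $\mathcal A$ be the event that $1\le a_0\le2$ and that, for some $i\in\{1,\dots,d\}$,
$$|a_i|\le\beta/2,\qquad|a_j|\ge4\beta\quad\text{for all }j\in\{1,\dots,d\}\setminus\{i\}.$$
Different values of $i$ give disjoint events. The standard normal distribution therefore gives
$$\mathbb P(\mathcal A)\ge0.135\cdot d\cdot0.398\beta\cdot(1-3.2\,d\beta)>d\beta/32=\delta .$$

*Step 3: A slow trajectory on $P$.* Fix a cost in $\mathcal A$. By the symmetry of $P$, we may assume $a_j\le0$ for $j=1,\dots,d$. Put $\alpha=|a_i|/(2a_0\beta)\le1/4$ and $\theta=\beta\psi'(\xi)\in[0,2\beta]$. Consider the curve
$$x_j=1\ \ (j\ne i),\qquad x_i=\xi,\qquad y=\beta\psi(\xi),$$
where
$$\xi(0)=1,\qquad\dot\xi=\frac{|a_i|-a_0\theta}{1+\theta^2}=-\frac{a_0\beta\,(\psi'(\xi)-2\alpha)}{1+\theta^2}.$$
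We follow it while $\xi>\alpha+1/K$. In this range (21) gives
$$0<-\dot\xi\le4\beta\,(\xi-\alpha+1/K).\tag{22}$$
In particular, the finitely many breakpoints of $\psi$ are crossed at isolated instants.

We check that the curve solves (7) on $P$. Since $\psi$ is convex and $\theta\ge0$, the vector $(\theta,\dots,\theta,-1)$ belongs to the normal cone of $P$ at the current point. So do the coordinate vectors $e_j$ for $j\ne i$. Direct substitution shows that
$$(\dot x,\dot y)=-(a_1,\dots,a_d,a_0)-\nu\,(\theta,\dots,\theta,-1)-\sum_{j\ne i}\nu_je_j,$$
with
$$\nu=\frac{a_0+\theta|a_i|}{1+\theta^2}=a_0+\theta\dot\xi\in(0,2],\qquad\nu_j=|a_j|-\nu\theta\ge0 .$$
All multipliers are nonnegative, as required.

By (22), the time needed to reach $\xi=\alpha+1/K$ is at least
$$\frac1{4\beta}\ln\frac{1-\alpha+1/K}{2/K}\ \ge\ \frac1{4\beta}\ln\frac{3K+4}8\ >\ t_1:=\frac{\ln K}{12\beta}=\frac{d^2\ln n}{384\,\delta}.$$
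Here we used $(3K+4)/8>K^{1/3}$ for $K\ge3$. The trajectory is still moving after time $t_1$, so it is not optimal at $t_1$.

*Step 4: Flattening the auxiliary coordinates.* Let $Q_\epsilon$ be obtained from $Q$ by multiplying all coordinates other than $(x,y)$ by $\epsilon$. For $\epsilon>0$ it has nonempty interior and the same number of constraints as $Q$. Its Hausdorff distance $h_\epsilon$ from $Q_0=P\times\{0\}$ tends to zero with $\epsilon$.

Fix a cost $a\in\mathbb R^q$ in $\mathcal A$. Let $X_0$ be the trajectory of Step 3, regarded as a trajectory on $Q_0$. Let $X_\epsilon$ be a trajectory on $Q_\epsilon$ starting within distance $h_\epsilon$ of $X_0(0)$. Each satisfies $\dot X=-a-F$, with $F$ in the normal cone of its own polytope. By (1), $\langle a,\dot X\rangle=-\|\dot X\|^2$, so $\|F\|\le\|a\|$. Therefore
$$\tfrac12\tfrac d{dt}\|X_\epsilon-X_0\|^2=\langle F_\epsilon,X_0-X_\epsilon\rangle+\langle F_0,X_\epsilon-X_0\rangle\le2\|a\|h_\epsilon .$$
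Thus $X_\epsilon(t_1)\to X_0(t_1)$ as $\epsilon\to0$. The optimal value on $Q_\epsilon$ also converges to that on $Q_0$. Hence, for each cost in $\mathcal A$, the problem on $Q_\epsilon$ has $T>t_1$ for all sufficiently small $\epsilon$. By Fatou's lemma and Step 2, $\mathbb P(T>t_1)>\delta$ on $Q_\epsilon$ for all sufficiently small $\epsilon>0$.

*Step 5: Normalization.* Since $P$ lies in the ball of radius $\sqrt{d+1}$, we can choose such an $\epsilon$ with $Q_\epsilon$ inside the ball of radius $2\sqrt d$. Translate an interior point to the origin, and dilate by $R/(4\sqrt d)$. The resulting region satisfies Assumption 1 and lies in the ball of radius $R$.

Translation does not change convergence times, and dilation multiplies them by its ratio. So, with probability greater than $\delta$,
$$T>\frac{R\,d^{3/2}\ln n}{1536\,\delta}.$$
The result follows because $d\ge q/9$ and $\ln n\ge\frac14\ln(ep/q)$. ■
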